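# What does a spectral signature determine? Identification of generic convex polyhedra and their materials in metal detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In metal detection, hidden objects are classified by their magnetic polarizability tensor (MPT) as a function of frequency, but how much this spectral signature determines is an open question. In this work, we answer it for generic homogeneous convex polyhedra in the eddy current model, with positive conductivity and relative permeability at least one. For almost every choice of $N$ vertices, the trace of the real part of the MPT on any frequency band determines the polyhedron up to congruence, together with its conductivity and permeability, among all such objects with at most $N$ vertices. Almost any $6N+5$ frequencies suffice to separate all generic objects with at most $N$ vertices. The proof rests on a small skin depth expansion at imaginary frequencies, valid for every convex polyhedron, in which an edge of dihedral angle $\theta$ appears with the power $2\pi/(2\pi-\theta)$. We combine this with a rigidity theorem for unlabelled dihedral angles. The results concern exact data.

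**Keywords:** magnetic polarizability tensor; spectral signature; eddy current; metal detection; uniqueness; skin effect; dihedral angles.

**MSC Classification:** 35R30, 35Q61, 35B25, 52C25.

## 1 Introduction

Metal detection is used in security screening, landmine clearance and scrap sorting, where one wishes to know what has been found as well as where it lies. To leading order, the field perturbation caused by a small conducting object is described by a polarizability tensor [1], which reduces to the complex symmetric rank two MPT [11]. The MPT as a function of frequency is called the spectral signature [12], and its rotational invariants serve as features for classification.

The evidence that these features identify an object is numerical and experimental. Ammari, Chen, Chen, Volkov and Wang [2] found that several frequencies separate shapes that are hard to distinguish at one. Ledger, Wilson, Amad and Lionheart [14] showed that the MPT at a limiting frequency characterises an object only up to an equivalent ellipsoid, and noted that the information in the whole signature about shape and materials remains open. Ledger, Lionheart and Elgy [13] sought further features in the commutator of the real and imaginary parts, with an irregular polyhedron as their first test object. We know of no uniqueness theorem for the signature of an object without symmetry.

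In this work, we prove one for homogeneous convex polyhedra with relative permeability at least one. Outside a null set of vertex positions, a single invariant determines shape, size, conductivity and permeability, among all such objects with no more vertices (Theorem 5.2). In particular, two generic objects with any numbers of vertices have different signatures unless they are congruent and made of the same material. Generic polyhedra are dense among convex bodies.

The mechanism is that each edge contributes its own power of the skin depth (Theorem 4.6). By contrast, in Kac's problem [10], the corners of a polygon all contribute to one coefficient of the heat trace. Skin effect expansions are known for smooth conductors [5], as are the singularities on polyhedra at a fixed frequency [6]. The idea of a corner profile carrying a fractional power appears in the two-dimensional studies of Warne [19] and of Buret et al. [4], whose expansion for non-magnetic conductors is heuristic. For identification, we must justify such an expansion in three dimensions, show that the profile coefficient never vanishes, and show that the vertices cannot mask the edges.

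The signature then yields the dihedral angles, but does not say which edge has which angle. Rigidity for labelled angles is Stoker's problem (see [15]). For unlabelled distances, generic rigidity was proved by Gortler, Theran and Thurston [9]. We borrow their use of the variety of measurements and of Whitney's theorem, and recognise faces by a valuation argument.

Section 2 fixes notation and recalls the results we use. Section 3 treats unlabelled dihedral angles, and Section 4 establishes the expansion of the MPT. Section 5 applies both to object identification, and Section 6 concludes. An appendix proves the eigenvalue bound that controls the vertices.

## 2 Notation and definitions

We use the following conventions.

- A *polyhedron* $B\subset\mathbb R^3$ is always open, bounded and convex. Its boundary is $\Gamma$, its outward normal is $\mathbf n$, and $B^c:=\mathbb R^3\setminus\overline B$.
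- A polyhedron with $N$ vertices has at most $3N-6$ edges. Equality holds exactly when it is *simplicial*, meaning that all faces are triangles.
- An edge $e$ has length $l_e$, interior dihedral angle $\theta_e\in(0,\pi)$ and exponent
$$\gamma_e:=\frac{\pi}{2\pi-\theta_e}\in\left(\tfrac12,1\right).$$
- An *object* is a polyhedron with constant conductivity $\sigma_*>0$ and constant relative permeability $\mu\ge1$, in a non-conducting background of permeability $\mu_0$. We put $\tilde\mu=\mu$ in $B$ and $\tilde\mu=1$ outside.
- Congruences and similarities may include a reflection.
- $\chi$ is a smooth cut-off equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Constants $C,c>0$ may depend on the object and the exciting field, but not on frequency.

We also recall three groups of results. For the theorems of Dehn, Schläfli and Cauchy, see [16].

- **(F1)** An infinitesimal deformation of a polyhedron that preserves its dihedral angles preserves its face angles [15, Theorem 1]. One that preserves the edge lengths of a simplicial polyhedron is a rigid motion (Dehn). Every deformation satisfies $\sum_e l_e\,d\theta_e=0$ (Schläfli).
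- **(F2)** The graph of a polyhedron is 3-connected. A bijection between the edges of two such graphs under which cycles correspond is induced by an isomorphism, and this isomorphism preserves faces [20]. Combinatorially equivalent polyhedra with congruent corresponding faces are congruent (Cauchy).
- **(F3)** The *width* of a convex subset of $\mathbb S^2$ is the least angle of a lune containing it. A convex set of width at least $\pi/2$ has area at least $\pi/2$ ([3]; see [8, Theorems 1.1 and 1.3]).

## 3 Recovering a polyhedron from unlabelled dihedral angles

We begin with the geometric part of the problem.

**Theorem 3.1.** *Let $B$ be a polyhedron with $N$ vertices whose $3N$ coordinates are algebraically independent over $\mathbb Q$. Let $B'$ be a polyhedron with at most $N$ vertices. If every dihedral angle of $B$ is a dihedral angle of $B'$, then $B'$ is similar to $B$.*

*Proof.* **Lengths.** Put $E=3N-6$. Near any simplicial polyhedron with $N$ vertices, the map $\mathbf c$ from the vertex coordinates $x$ to $(\cos\theta_e)_e\in\mathbb R^E$ is analytic and algebraic over $\mathbb Q(x)$. By (F1), the kernel of its differential consists of the infinitesimal similarities. Hence its rank is $E-1$, and the range of the differential has the positive normal vector $(l_e/\sin\theta_e)_e$.

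No four vertices of $B$ are coplanar, so $B$ is simplicial. A non-zero algebraic function cannot vanish at an algebraically independent point, because the constant term of its minimal polynomial would vanish there. Every polynomial relation over $\mathbb Q$ satisfied by $\mathbf c(B)$ therefore persists near $B$. It follows that $\mathbf c(B)$ has transcendence degree $E-1$. Its entries are also distinct, since a persistent equality of two entries would give a normal vector that is not positive.

Consequently $B'$ has at least $E$ edges. It is thus simplicial with $N$ vertices, and there is a bijection $e\mapsto e'$ with $\theta_{e'}=\theta_e$. After a similarity, three vertices of $B'$ are $(0,0,0)$, $(1,0,0)$ and $(*,*,0)$. The remaining $E-1$ coordinates are algebraically independent, because $\mathbf c(B)$ is algebraic over them. So the relations persist near $B'$ as well.

Take a non-zero relation $f$ of least degree. Then $\nabla f(\mathbf c(B))\ne0$, and this vector is normal to the ranges of both differentials. Hence $l_{e'}/l_e$ is independent of $e$. We rescale $B'$ so that $l_{e'}=l_e$.

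**Faces.** For a face $F$ of $B$ with edge vectors $a,b$, regard $g_F=|a\times b|^2$ as a quartic in $\mathbb Q[x]$. It is irreducible. Indeed, its real zero set has codimension two, so no factor changes sign. Each factor is therefore homogeneous of even degree in $a$ and in $b$, and a factorisation $q_1(a)q_2(b)$ is excluded by setting $a=b$.

If $e$ lies between the faces $F_1,F_2$, then
$$\sin^2\theta_e=\frac{l_e^2\,d_e^2}{g_{F_1}g_{F_2}},\tag{3.1}$$
where the non-zero cubic $d_e$ is six times the signed volume spanned by the four vertices of these faces.

Fix $F$, and identify $\mathbb Q(x)$ with the subfield of $\mathbb R$ generated by the coordinates of $B$. By Chevalley's extension theorem, the $g_F$-adic valuation extends to $\mathbb R$. Let $\mathcal O$ be its valuation ring. The polynomials $l_e^2$ and $d_e$ have degree less than four, so $l_e$ and $d_e$ are units. So is $g_{F_1}$ for $F_1\neq F$. By (3.1), $\sin\theta_e$ and $\cos\theta_e$ lie in $\mathcal O$ exactly when $e$ is not an edge of $F$.

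The edge lengths of $B'$ are units. By the cosine rule, all its face angles have cosines, and hence sines, in $\mathcal O$. Carry an orthonormal frame once round a vertex of $B'$. This expresses the identity as a product of rotations about coordinate axes, alternately through face angles and exterior dihedral angles. If all factors but one have entries in $\mathcal O$, so does the last.

Thus no vertex of $B'$ meets exactly one of the three edges corresponding to those of $F$. These three edges form a cycle.

Face boundaries span the cycle space over $\mathbb Z_2$, and both cycle spaces have dimension $E-N+1$. Hence cycles correspond under $e\mapsto e'$. Since corresponding lengths agree, (F2) completes the proof. ∎

## 4 The MPT and its behaviour for small skin depths

### 4.1 The MPT spectral signature

Fix $h\in\mathbb R^3$. For an angular frequency $\omega$, put $s=-\mathrm i\omega\sigma_*\mu_0$ and $A_0=\frac12h\times x$. Let $\mathcal V$ be the completion of $C_c^\infty(\mathbb R^3)^3$ for the seminorm $\|\nabla\times a\|_{L^2(\mathbb R^3)}+\|a\|_{L^2(B)}$. Writing $v^2=v\cdot v$ without conjugation, define
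$$J_s(a)=(1-\mu^{-1})\int_B(h+\nabla\times a)^2-\int_{\mathbb R^3}(\nabla\times a)^2-s\int_B(A_0+a)^2 .$$
Stationarity of $J_s$ on $\mathcal V$ is the weak form of the transmission problem [12, (6)], whose solution is $2a$. The formula [12, (5)] for the MPT $\mathcal M$ says that $h\cdot\mathcal M(\omega)h$ is the stationary value. Here the object's size has been absorbed into $B$. As in [13], we write $\mathcal M=\tilde{\mathcal R}+\mathrm i\mathcal I$ for real $\omega$, and $\mathcal N^0=\mathcal M(0)$.

Let $u$ be harmonic in $B^c$, with $\partial_{\mathbf n}u=0$ on $\Gamma$ and with $u-h\cdot x$ decaying and of finite energy. The MPT of the perfect conductor is given by
$$h\cdot\mathcal M^\infty h=-|B||h|^2-\int_{B^c}|\nabla u-h|^2 .$$
We need the following elementary properties (compare [12]).

**Lemma 4.1.** *The MPT is analytic for $\omega\notin-\mathrm i[0,\infty)$, is bounded and continuous for $\operatorname{Im}\omega\ge0$, and satisfies $\mathcal M(-\bar\omega)=\overline{\mathcal M(\omega)}$. For fixed $B$, $\operatorname{tr}\mathcal N^0$ is strictly increasing in $\mu$.*

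*Proof.* The field $1_{B^c}\nabla u-h$ is square integrable and divergence free, so it is the curl of some $a^\infty\in\mathcal V$. Since $B$ is simply connected, we may subtract a gradient to arrange that $A_0+a^\infty=0$ in $B$. With $L(b)=-\int\nabla\times a^\infty\cdot\nabla\times b$, we obtain
$$J_s(a^\infty+b)=h\cdot\mathcal M^\infty h+2L(b)-\int_{\mathbb R^3}\tilde\mu^{-1}(\nabla\times b)^2-s\int_Bb^2 .\tag{4.1}$$
The spectral theorem gives a positive measure $m$ such that
$$h\cdot(\mathcal M-\mathcal M^\infty)h=\int_{[0,1]}\frac{dm(\tau)}{1-\tau+s\tau}.$$
Moreover $\int dm/(1-\tau)<\infty$, because $|L(b)|\le C\|\nabla\times b\|$. The first assertions follow.

Finally, $h\cdot\mathcal N^0h=\sup J_0$ is convex in $1-\mu^{-1}$, vanishes at $\mu=1$, and is at least $(1-\mu^{-1})|B||h|^2$. For $h\neq0$ it is therefore strictly increasing. ∎

### 4.2 The field outside a perfect conductor

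Let $\rho$ be the distance to the vertices and $d$ the distance to the edges. Near a vertex $v$, the function $u$ is a series of homogeneous harmonic functions. Their degrees $\lambda\ge0$ are such that $\lambda(\lambda+1)$ is a Neumann eigenvalue of the complement of a convex spherical polygon. By Theorem A.1, every non-zero $\lambda$ is at least $1/2$. Local estimates on dyadic shells then give
$$|u-u(v)|\le C\rho^{1/2}\ \text{ near }v,\qquad |\nabla^ju|\le C\rho^{1/2-j}\ \text{ where }d\ge c\rho\quad(j=1,2),\tag{4.2}$$
on bounded sets.

Along an edge $e$, write $\gamma=\gamma_e$ and $x=(x',z)$. Use polar coordinates $(r,\phi)$ for $x'$, with the exterior given by $0<\phi<\pi/\gamma$. Put
$$\varrho=\min(z,l_e-z),\qquad \Omega_e=\{0<z<l_e,\ r<c_1\varrho\}.$$
We take $c_1$ so small that these sets, even with their radii multiplied by four, are disjoint and meet only the faces adjacent to their own edges.

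Separation of variables (see [7]) gives $u=\sum_{j\ge0}r^{j\gamma}v_j(r,z)\cos j\gamma\phi$, with $v_j$ analytic and even in $r$. The *edge coefficient* is $K_e(z):=v_1(0,z)$. Writing $K=K_e$ and $U=r^\gamma\cos\gamma\phi$, we have
$$u=u_0(z)+u^++K(z)U+u^-\quad\text{in }\Omega_e\cap B^c .\tag{4.3}$$
Here $u^+=O(r^{2\gamma})$ is even, while $U$ and $u^-=O(r^{3\gamma})$ are odd, under reflection in the plane bisecting the dihedral angle. Rescale cylinders of size comparable to $\varrho$, and use (4.2) and $2\gamma>1$. For $j=0,1,2$, this gives
$$|K^{(j)}|\le C\varrho^{1/2-\gamma-j},\qquad|\nabla^ju^+|\le C\varrho^{-1/2}r^{1-j},\qquad|\nabla^ju^-|\le C\varrho^{-1/2-\gamma}r^{1+\gamma-j},\tag{4.4}$$
and $|u_0^{(j)}|\le C\varrho^{1/2-j}$ for $j=1,2$.

Using the cut-offs $\chi(r/(c_1\varrho))$, we join the functions $u_0$ to a smooth function that equals $u$ at the vertices. The result $\bar u$ equals $u_0(z)$ in each $\Omega_e$ and satisfies $|\nabla\bar u|\le C\rho^{-1/2}$. Also $|\bar u-u(v)|\le C\rho^{1/2}$ near each vertex $v$.

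### 4.3 An explicit boundary layer

For the rest of Section 4, let $\omega=\mathrm i\varsigma$ with $\varsigma>0$, and put
$$\delta:=(\varsigma\sigma_*\mu_0\mu)^{-1/2}.$$
Apart from a factor $\sqrt2$, this is the skin depth at frequency $\varsigma$.

We compare complementary trial fields, as in the hypercircle method [17]. Call $H\in H(\mathrm{curl},\mathbb R^3)$ *admissible* if $\nabla\times H=0$ in $B^c$. In the real Hilbert space $L^2(\mathbb R^3)^3\times L^2(B)^3$, put
$$Db=\big(\tilde\mu^{-1/2}\nabla\times b,\ \mu^{-1/2}\delta^{-1}b|_B\big),\qquad D'H=\big(\tilde\mu^{1/2}H,\ -\mu^{1/2}\delta\,\nabla\times(H|_B)\big).$$
Let $\Pi$ be the orthogonal projection onto $D\mathcal V$. Integration by parts gives $\Pi D'H=0$ for admissible $H$.

For $p$ in an open face, let $t(p)$ be its distance to the boundary of that face. For small $c_0$, the representation $x=p-y\mathbf n$ is unique in
$$\mathcal T=\{p-y\mathbf n:\ |y|<2c_0t(p)\}.$$
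There $|y|=\operatorname{dist}(x,\Gamma)$, and $t$ is comparable to $d$. We put $y=\operatorname{dist}(x,\Gamma)$ throughout $B$, and $B_1=\{0<y<c_0t\}$. On $B\setminus B_1$ we have $y\ge cd$.

Let $\zeta=\chi(|y|/(c_0t))$, extended by zero, and $\eta=1-\chi(t/\delta)$. Define
$$\tilde u=\zeta u(p)+(1-\zeta)\bar u,\qquad H^0=1_B\,e^{-y/\delta}\nabla\tilde u,\qquad a^0=\mu\delta\,\zeta\eta\,e^{-\max(y,0)/\delta}(\nabla u\times\mathbf n)(p),$$
$$X=D'H^0,\qquad \Xi=X-Da^0 .\tag{4.5}$$
The function $\tilde u$ lies in $H^1(B)$ and has trace $u$. The field $a^0$ is Lipschitz and compactly supported.

**Lemma 4.2.** *We have $h\cdot(\mathcal M(\mathrm i\varsigma)-\mathcal M^\infty)h=\|X\|^2-\|(1-\Pi)\Xi\|^2$.*

*Proof.* The fields $H^0$ in $B$ and $\nabla u$ in $B^c$ have the same tangential trace. For a test field $b$, it follows that
$$L(b)=-\int_{B^c}\nabla u\cdot\nabla\times b=\int_B\big(H^0\cdot\nabla\times b-\nabla\times H^0\cdot b\big)=\langle X,Db\rangle .$$
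Maximising (4.1) shows that the left side of the assertion is $\|\Pi X\|^2$. Finally, $(1-\Pi)X=(1-\Pi)\Xi$. ∎

The fields (4.5) depend linearly on the pair $(u,\bar u)$. The next estimate holds for any such pair, with derivatives of $u$ taken along the face.

**Lemma 4.3.** *Put*
$$M(x)=|\nabla\bar u(x)|+d^{-1}|u(p)-\bar u(x)|+|\nabla u(p)|+d\,|\nabla^2u(p)|,$$
*omitting the terms involving $p$ outside $\mathcal T$. Then*
$$|X|\le CMe^{-y/\delta}\ \text{ in }B,\qquad |\Xi|+1_{B\setminus B_1}|X|\le\frac{CM\delta}{\delta+d}.$$
*On $B_1$ we have $|X|^2=2\mu e^{-2y/\delta}|\nabla u(p)|^2$.*

*Proof.* The first bound follows from $|\nabla\tilde u|\le CM$. Where $d\le C\delta$, both $X$ and $Da^0$ are $O(M)$.

Suppose now that $d$ is large enough for $\eta$ to equal one. On $B_1$,
$$X=\mu^{1/2}e^{-y/\delta}\big(\nabla u,\ \nabla u\times\mathbf n\big)(p).$$
The second component equals that of $Da^0$. The first equals the term of $Da^0$ obtained by differentiating the exponential. What remains is $O(M\delta/d)$. On $B\setminus B_1$, both fields are $O(Me^{-cd/\delta})$. In $B^c$, we have $X=0$ and $|\nabla\times a^0|\le CM\delta/d$.

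The displayed formula for $X$ holds on all of $B_1$, which gives the last assertion. ∎

### 4.4 The wedge problem

Let $S$ be a planar sector of angle $\theta\in(0,\pi)$, let $\gamma=\pi/(2\pi-\theta)$, and write $R$ for the polar radius. Apply (4.5) to the wedge $S\times\mathbb R$, with $\delta=1$, $u=U$ and $\bar u=0$. This gives fields $X_\theta$, $\Xi_\theta$ and $a^0=\Psi^0\mathbf e_z$, all independent of $z$. Let $S_1$ be the analogue of $B_1$.

In this subsection, norms are taken over the plane, and $D\psi$ means $D(\psi\mathbf e_z)$. On $\partial S$ we have $\nabla U\times\mathbf n=g\,\mathbf e_z$, where $g=\gamma R^{\gamma-1}$. Integration by parts and Lemma 4.3 give
$$\langle X_\theta,Db\rangle=\int_{\partial S}gb\quad\text{for compactly supported }b,\qquad|\Xi_\theta|\le\frac{CR^{\gamma-1}}{1+R}.\tag{4.6}$$

**Lemma 4.4.** *There is an orthogonal decomposition $\Xi_\theta=D\psi+Z_\theta$, where $Z_\theta=D'k$ and $k$ is a planar admissible field. Outside $S$ we have $k=\nabla\varphi$, with $\varphi\in H^1_{\rm loc}(\mathbb R^2)$ odd about the bisector. Moreover,*
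$$\mathfrak m:=\frac{R^{\gamma-1}+|\psi|+|\varphi|}{1+R}+|D\psi|+|Z_\theta|+|\nabla\varphi|$$
*satisfies $(1+R)^\beta\mathfrak m\in L^2(\mathbb R^2)$ for $0\le\beta<1-\gamma$.*

*Proof.* Let $\mathcal W$ be the Hilbert space of scalar functions with $\|D\psi\|<\infty$, and let $D\psi$ be the projection of $\Xi_\theta$ onto $D\mathcal W$. Orthogonality of the remainder to $Db$, for all test functions $b$, says precisely that it is $D'k$ with $k$ admissible. Both terms inherit the symmetry of $\Xi_\theta$.

On the circle of radius $R$, consider the quotient
$$\int\big(\tilde\mu^{-1}f_\phi^2+\mu^{-1}R^21_Sf^2\big)d\phi\Big/\int\tilde\mu^{-1}f^2\,d\phi .$$
As $R\to\infty$, its minimum increases to the Dirichlet eigenvalue $\gamma^2>1/4$ of the exterior arc. Hence, for some $R_0\geq1$,
$$\int_{R>R_0}\tilde\mu^{-1}R^{-2}f^2\le4\|Df\|^2\qquad(f\in\mathcal W).\tag{4.7}$$
Take the weight $w=\min(\max(R,R_0),R_1)^\beta$. Applying (4.7) to $w\psi$ gives
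$$\|D(w\psi)\|^2=\langle\Xi_\theta,D(w^2\psi)\rangle+\int\tilde\mu^{-1}|\nabla w|^2\psi^2\le C\|w\Xi_\theta\|\,\|D(w\psi)\|+4\beta^2\|D(w\psi)\|^2 .$$
Here $4\beta^2<1$, and $\|w\Xi_\theta\|$ is bounded independently of $R_1$ by (4.6). Letting $R_1\to\infty$ proves the bounds for $\psi$, $D\psi$ and $Z_\theta$.

Outside $S$, the field $k$ has an odd potential $\varphi$. The Poincaré inequality on circular arcs bounds $\varphi/R$ by $k$ in the weighted norm. We extend $\varphi$ to $S$ by mapping each interior arc linearly onto the exterior arc with its endpoints fixed. This preserves the bounds and the parity. ∎

Put $\Psi=\Psi^0+\psi$, so that $Z_\theta=X_\theta-D\Psi$. Then $\langle D\Psi,Db\rangle=\int_{\partial S}gb$ for test functions $b$, which are dense in $\mathcal W$ by (4.7). A change of cut-offs alters $\Psi^0$ by an element of $\mathcal W$, and so leaves $\Psi$ unchanged. Define
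$$\kappa(\theta,\mu):=\|Z_\theta\|^2+\mu\int_{\partial S}e^{-2c_0R}g^2-\int_{S\setminus S_1}|X_\theta|^2 .\tag{4.8}$$
The next result shows that $\kappa$ is independent of the cut-offs and never vanishes.

**Lemma 4.5.** *With $\chi_L=\chi(R/L)$,*
$$\kappa(\theta,\mu)=\lim_{L\to\infty}\int_{\partial S}\chi_L\,g\,(\mu g-\Psi).\tag{4.9}$$
*For $\mu=1$ this equals $\frac12\int_{\partial S}(\Psi-g)^2$. For every $\mu\ge1$, we have $\kappa(\theta,\mu)\ge\mu\,\kappa(\theta,1)>0$.*

*Proof.* On $S_1$, we have $|X_\theta|^2=2\mu e^{-2y}g(p)^2$ and $\chi_L(x)-\chi_L(p)=O(y/L)$. Integrating in $y$ therefore gives, with an error $O(L^{2\gamma-2})$ from the cut-off,
$$\kappa=\lim_{L\to\infty}\Big(\mu\int_{\partial S}\chi_Lg^2-\int\chi_L\big(|X_\theta|^2-|Z_\theta|^2\big)\Big).$$
Now $|X_\theta|^2-|Z_\theta|^2=(X_\theta+Z_\theta)\cdot D\Psi$, and
$$\langle X_\theta+Z_\theta,D(\chi_L\Psi)\rangle=\int_{\partial S}\chi_Lg\Psi .$$
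The error in moving $\chi_L$ inside $D$ is at most $C\int(|X_\theta|+|Z_\theta|)|\Psi||\nabla\chi_L|$. Its $Z_\theta$ part tends to zero because $\Psi/(1+R)\in L^2$. On $S\cap\{L<R<2L\}$, the norms of $X_\theta$ and $\Psi$ are $O(L^{\gamma-1/2})$, so the other part is $O(L^{2\gamma-2})$. This proves (4.9).

Let $\mu=1$. Let $V=R^\gamma\sin\gamma\phi$ outside $S$ and $V=0$ inside. Then $A=V+\Psi$ solves $\Delta A=1_SA$, and so lies in $H^2_{\rm loc}$. We use the Rellich identity for translation along the outward unit bisector $\mathbf e$, for which $\mathbf e\cdot\mathbf n=\sin(\theta/2)$. Put
$$\mathsf T[f]=\tfrac12\big(|\nabla f|^2+1_Sf^2\big)\mathbf e-(\partial_{\mathbf e}f)\nabla f .$$
Multiply the equation for $A$ by $\chi_L\partial_{\mathbf e}A$, and multiply $\Delta V=0$ outside $S$ by $\chi_L\partial_{\mathbf e}V$. Integration by parts yields
$$\tfrac12\sin\tfrac\theta2\int_{\partial S}\chi_L\Psi^2=\int\mathsf T[A]\cdot\nabla\chi_L,\qquad\tfrac12\sin\tfrac\theta2\int_{\partial S}\chi_Lg^2=\int\mathsf T[V]\cdot\nabla\chi_L .$$
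The apex contributes nothing because $2\gamma>1$.

Outside $S$ we have $\nabla\Psi\in L^2$, while the norm of $\nabla V$ on $\{L<R<2L\}$ is $O(L^\gamma)$. Inside $S$, the energy of $\Psi$ on that annulus is $O(L^{2\gamma-1})$. The two right sides thus differ by $O(L^{\gamma-1})$, and
$$\int_{\partial S}\chi_L(g^2-\Psi^2)\to0 .$$
Since $2g(g-\Psi)=(g-\Psi)^2+g^2-\Psi^2$, formula (4.9) gives $\kappa(\theta,1)=\frac12\int_{\partial S}(\Psi-g)^2$. This is positive, because $\Psi$ is bounded near the apex and $g$ is not.

For general $\mu$, the last two terms of (4.8) are proportional to $\mu$. For any compactly supported admissible $\hat k$,
$$\|Z_\theta\|^2\ge2\langle X_\theta,D'\hat k\rangle-\|D'\hat k\|^2 .$$
On the right, the first term is proportional to $\mu$, and $\|D'\hat k\|^2$ is at most $\mu$ times its value at $\mu=1$. Choose $\hat k=\chi_Lk+\varphi\nabla\chi_L$, with $k,\varphi$ taken from the case $\mu=1$, and let $L\to\infty$. Then $\|Z_\theta\|^2$ is at least $\mu$ times its value at $\mu=1$, which proves the last assertion. ∎

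### 4.5 Expansion of the MPT

**Theorem 4.6.** *For every object, every $h\in\mathbb R^3$ and every $\epsilon>0$, as $\varsigma\to\infty$,*
$$h\cdot\mathcal M(\mathrm i\varsigma)h=h\cdot\mathcal M^\infty h+\mu\delta\int_\Gamma|\nabla u|^2-\sum_e\kappa(\theta_e,\mu)\,\delta^{2\gamma_e}\int_eK_e^2+O(\delta^{2-\epsilon}),$$
*where each $\kappa(\theta_e,\mu)$ is strictly positive.*

*Proof.* The integrals converge by (4.2) and (4.4). We call a quantity *negligible* if it is $O(\delta^{2-\epsilon})$ for every $\epsilon>0$.

**Two negligible integrals.** Put $W_0=\rho^{-1/2}\delta/(\delta+d)$. Integration in cylindrical and spherical coordinates gives $\int_{B\cup\mathcal T}W_0^2=O(\delta^2\log^2\delta)$.

For an edge $e$, work on the slab $0<z<l_e$. For a planar field $F$, define
$$[F]=K(z)\delta^{\gamma-1}F(x'/\delta),\qquad W=\varrho^{1/2-\gamma}\delta^{\gamma-1}\mathfrak m(x'/\delta),\qquad q=\min\Big(1,\frac{r+\delta}{\varrho}\Big).$$
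For $0<\beta<1-\gamma$ we have $q\le q^{2\beta}$. Lemma 4.4 then gives
$$\int qW^2\le C\delta^{2\gamma+2\beta}\int_0^{l_e}\varrho^{1-2\gamma-2\beta}dz\le C\delta^{2\gamma+2\beta}.\tag{4.10}$$
Thus $\int qW^2$ is negligible. Since $q\ge c$ outside $\Omega_e$, any $F,F'$ bounded by $C\mathfrak m$ satisfy
$$\int_{\Omega_e}\big([F]+O(qW)\big)\cdot\big([F']+O(qW)\big)=\delta^{2\gamma}\langle F,F'\rangle\int_eK^2+\text{negligible}.\tag{4.11}$$

**Structure of $\Xi$.** Outside the sets $\Omega_e$, Lemma 4.3 and (4.2) give $|\Xi|\le CW_0$. In $\Omega_e$, use (4.3) to write $\Xi=\Xi^++\Xi^-$, where the two terms come from the pairs $(u_0+u^+,u_0)$ and $(KU+u^-,0)$. Then
$$|\Xi^+|\le CW_0,\qquad\Xi^-=[\Xi_\theta]+O(qW).\tag{4.12}$$
The first bound follows directly from Lemma 4.3 and (4.4). For the second, apply Lemma 4.3 on the slice $z=z_0$ to $(K(z)-K(z_0))U+u^-$, for which $M\le C\varrho^{-1/2-\gamma}r^\gamma$.

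Fields arising from data of opposite parity are orthogonal on sets symmetric about the bisecting plane. The same splitting and bounds hold for $1_{B\setminus B_1}X$, with $1_{S\setminus S_1}X_\theta$ in place of $\Xi_\theta$.

**The projection.** Let $\hat K=K\,\chi(4r/(c_1\varrho))\,(1-\chi(\varrho/\delta))$. It is supported in $\Omega_e$, and
$$|\hat K-K|+(r+\delta)|\nabla\hat K|\le Cq\,\varrho^{1/2-\gamma}.$$
With $\psi,k,\varphi$ evaluated at $x'/\delta$, put
$$b_e=\delta^\gamma\hat K\psi\,\mathbf e_z,\qquad H_e=\delta^{\gamma-1}\hat Kk+\delta^\gamma\varphi\nabla\hat K .$$
Taking derivatives of the profiles in their own variable, we find
$$\nabla\times H_e=\delta^{\gamma-2}\hat K\,\nabla\times k+\delta^{\gamma-1}\nabla\hat K\times(k-\nabla\varphi).$$
This vanishes in $B^c$, so $H_e$ is admissible. Moreover,
$$Db_e=[D\psi]+O(qW),\qquad D'H_e=[Z_\theta]+O(qW).$$

Let $Z=\sum_eD'H_e$. By (4.12), $\|\Xi-Z-\sum_eDb_e\|^2$ is negligible. Applying $1-\Pi$ shows that $\|(1-\Pi)\Xi-Z\|^2$ is negligible too. Since $\Pi Z=0$,
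$$\|(1-\Pi)\Xi\|^2=2\langle\Xi,Z\rangle-\|Z\|^2+\|(1-\Pi)\Xi-Z\|^2 .$$
By parity, $\Xi^+$ is orthogonal to $D'H_e$. Using (4.11) and $\langle\Xi_\theta,Z_\theta\rangle=\|Z_\theta\|^2$, we conclude that
$$\|(1-\Pi)\Xi\|^2=\sum_e\delta^{2\gamma_e}\|Z_{\theta_e}\|^2\int_eK_e^2+\text{negligible}.\tag{4.13}$$

**The energy of $X$.** Integrating over $B_1$ with Lemma 4.3 gives
$$\|X\|^2=\mu\delta\int_\Gamma|\nabla u|^2-\mu\delta\int_\Gamma e^{-2c_0t/\delta}|\nabla u|^2+\int_{B\setminus B_1}|X|^2 .$$
By parity and (4.11), the last term is, up to a negligible error,
$$\sum_e\delta^{2\gamma_e}\Big(\int_{S\setminus S_1}|X_{\theta_e}|^2\Big)\int_eK_e^2 .$$

In the middle term, products of even and odd parts cancel between the two faces at each edge. The even parts, and the region outside the sets $\Omega_e$, contribute at most $C\delta\int_\Gamma\rho^{-1}e^{-2c_0t/\delta}=O(\delta^2|\log\delta|)$. The odd part has squared gradient
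$$K^2g(r)^2+O\big(q\,\varrho^{1-2\gamma}r^{2\gamma-2}\big).$$
The error, and the effect of extending the integration to all $r>0$, are bounded as in (4.10). Up to a negligible error, the middle term is therefore
$$-\mu\sum_e\delta^{2\gamma_e}\Big(\int_{\partial S}e^{-2c_0R}g^2\Big)\int_eK_e^2 .$$
Combining these with (4.13), Lemma 4.2 and (4.8) gives the expansion. Positivity is Lemma 4.5. ∎

**Remark 4.7.** The term of order $\delta$ is the one predicted by the surface impedance condition. The edge powers lie strictly between $1$ and $2$, and a right angle gives $\delta^{4/3}$. As an edge flattens, its power tends to $2$. This is why we need the full strength of Theorem A.1.

## 5 An application to object identification

We call an edge *visible* if $K_e\not\equiv0$ for some $h$. This property depends only on the shape. We call a polyhedron, or an object of that shape, *generic* if its vertex coordinates are algebraically independent over $\mathbb Q$ and all its edges are visible.

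**Lemma 5.1.** *Among lists of $N$ points that form the vertices of a polyhedron, those giving a non-generic polyhedron have Lebesgue measure zero in $\mathbb R^{3N}$.*

*Proof.* Algebraically dependent lists form a null set. It remains to fix a connected component $\mathcal P$ of the open set of lists giving simplicial polyhedra, and to show that a given edge $e$ is visible almost everywhere in $\mathcal P$.

The function $v_1$ of Section 4.2 solves $v_{rr}+(2\gamma+1)v_r/r+v_{zz}=0$, so $K_e$ determines its Taylor series in $r$. Hence $K_e\equiv0$ exactly when
$$f(r,z):=\int_0^{\pi/\gamma}u\cos\gamma\phi\,d\phi$$
vanishes on a small rectangle $Q=(0,r_0)\times(z_1,z_2)$.

Locally on $\mathcal P$, the function $f\in L^2(Q)$ depends analytically on the vertices. To see this, map $B$ to nearby polyhedra by piecewise affine maps equal to the identity far away. Near the middle of $e$, use a fixed cut-off to blend these with the maps that rescale $\phi$ piecewise linearly and then apply a rigid motion. Both families send the two adjacent faces into the corresponding planes. The blended maps are therefore bi-Lipschitz maps between the polyhedra, depending analytically on the vertices. The pulled-back Neumann problem is coercive and depends analytically on the vertices, and so does its solution.

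It follows that the set where $e$ is not visible is either null or all of $\mathcal P$. We exclude the latter by flattening.

Choose $B\in\mathcal P$ and coordinates so that $x_3$ attains its maximum $0$ on $\overline B$ exactly along $e$, and no face is vertical. Let $B_\tau\in\mathcal P$ be its image under $x_3\mapsto\tau x_3$. Take $h$ to be a horizontal unit vector perpendicular to $e$, and put $w=u-h\cdot x$. On every face, $|h\cdot\mathbf n|\,dS\le C\tau\,dx_1dx_2$. Integration along vertical rays gives a trace inequality uniform in $\tau$, so
$$\|\nabla w\|^2=\int_{\partial B_\tau}w\,h\cdot\mathbf n\le C\tau\|\nabla w\| .$$
As $\tau\to0$, we have $\gamma\to1$ and $\|\nabla w\|\to0$, while $Q$ can be kept fixed. Hence $f\to\pm\pi r/2$ in $L^2(Q)$, and $e$ is visible for small $\tau$. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $(B,\sigma_*,\mu)$ and $(B',\sigma_*',\mu')$ be homogeneous convex polyhedral objects with $\sigma_*,\sigma_*'>0$ and $\mu,\mu'\ge1$. Suppose that $B$ is generic, and that $B'$ either is generic or has no more vertices than $B$. If*
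$$\operatorname{tr}\tilde{\mathcal R}(\omega)=\operatorname{tr}\tilde{\mathcal R}'(\omega)$$
*on a set of frequencies with an accumulation point in $(0,\infty)$, then $B'$ is congruent to $B$, $\sigma_*'=\sigma_*$ and $\mu'=\mu$.*

*Proof.* If both are generic we may interchange them, so we assume that $B'$ has no more vertices than $B$.

Let $m=\operatorname{tr}\mathcal M-\operatorname{tr}\mathcal M'$. By Lemma 4.1, $\operatorname{Re}m$ vanishes on the whole real axis. It is bounded and harmonic in the upper half-plane, so it vanishes there too. As $m$ is real on the imaginary axis, $m(\mathrm i\varsigma)=0$ for all $\varsigma\ge0$.

Sum Theorem 4.6 over an orthonormal basis of fields $h$. For each object, the trace is a combination of $1$, $\varsigma^{-1/2}$ and the powers $\varsigma^{-\gamma_e}$, with remainder $O(\varsigma^{-1+\epsilon})$. Choose $\epsilon$ so that $1-\epsilon$ exceeds every exponent of both objects. The coefficients of equal powers must then agree.

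For $B$, each $\varsigma^{-\gamma_e}$ has a strictly negative coefficient, because $\kappa>0$ and all edges are visible. Each such power must therefore occur for $B'$. So every dihedral angle of $B$ is a dihedral angle of $B'$, and the polyhedra are similar by Theorem 3.1.

The constant term $\operatorname{tr}\mathcal M^\infty$ is negative, is independent of the material, and scales with the cube of the size. Hence the polyhedra are congruent. Next, $m(0)=0$ and Lemma 4.1 give $\mu'=\mu$. Finally, the coefficient of $\varsigma^{-1/2}$ is $(\mu/(\sigma_*\mu_0))^{1/2}$ times a positive constant depending only on $B$. This gives $\sigma_*'=\sigma_*$. ∎

The classifiers of [13] sample the signature at finitely many frequencies. A dimension count due to Sontag [18] shows that finitely many exact samples are enough.

**Corollary 5.3.** *Fix $N\ge4$ and an open band $I\subset(0,\infty)$. For almost every $(\omega_1,\dots,\omega_{6N+5})\in I^{6N+5}$, the following holds. Any two generic objects with at most $N$ vertices and the same values $\operatorname{tr}\tilde{\mathcal R}(\omega_j)$, $j=1,\dots,6N+5$, are congruent and have the same conductivity and permeability.*

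*Proof.* Allowing $\mu>0$ for the moment, pairs $P$ of simplicial objects are parametrised by open sets of dimension at most $6N+4$. Pulling back $J_s$ by piecewise affine maps shows that
$$\Delta(P,\omega)=\operatorname{tr}\tilde{\mathcal R}(\omega)-\operatorname{tr}\tilde{\mathcal R}'(\omega)$$
is jointly analytic.

If $\Delta(P,\cdot)\not\equiv0$, then at each of its zeros there is $j\ge0$ with $\partial_\omega^j\Delta=0\ne\partial_\omega^{j+1}\Delta$. By the implicit function theorem, all these zeros lie on countably many smooth graphs $\omega=f_i(P)$. The frequency lists that fail to separate some such pair therefore lie in countably many smooth images of sets of dimension at most $6N+4$. These form a null set in $I^{6N+5}$. For every other list, Theorem 5.2 applies. ∎

**Remark 5.4.** Reflections cannot be excluded, since $B$ and $-B$ have the same MPT. The limit $\varsigma\to\infty$ is used only through analytic continuation within the eddy current model, so the data may come from a low frequency band in which that model is accurate.

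## 6 Conclusion

For generic homogeneous convex polyhedra with relative permeability at least one, the first principal invariant of the real part of the MPT spectral signature determines the shape, size and material. Within this class, it therefore determines every orientation-independent feature, including the commutator measures of [13]. Such features may still be valuable for noisy data.

Our proof uses analytic continuation and gives no stability estimate. It does not cover non-convex or inhomogeneous objects. Nor does it exclude a non-generic polyhedron with more vertices having the same signature as a generic one.

## Appendix A. The Neumann eigenvalue outside a convex spherical polygon

Notation in this appendix is independent of the preceding sections.

**Theorem A.1.** *Let $G\subset\mathbb S^2$ be a closed convex polygon with non-empty interior, contained in an open hemisphere. The first non-zero Neumann eigenvalue of $\Omega=\mathbb S^2\setminus G$ is at least $3/4$.*

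*Proof.* It suffices to show that every smooth $\Phi$ on $\mathbb S^2$ satisfies $\int_\Omega|\nabla\Phi|^2\ge\frac34\int_\Omega\Phi^2$ after subtraction of a suitable constant. Let $w$ be the width of $G$.

**Case 1: $w\le\pi/2$.** Let $\mathcal C$ be the cone over $G$. Choose unit vectors $n_1,n_2$ in its polar cone $\mathcal C^\circ$ with $n_1\cdot n_2$ least. They define a lune of angle $w$ containing $G$. Minimality gives $k\cdot(n_2-(n_1\cdot n_2)n_1)\ge0$ for all $k\in\mathcal C^\circ$. Hence $(n_1\cdot n_2)n_1-n_2\in\mathcal C$, and likewise with the indices exchanged. So $G$ contains the equatorial arc across the lune.

Use Mercator coordinates, in which $(t,\phi)$ is the direction of $(\cos\phi,\sin\phi,\sinh t)$ and the lune is $0\le\phi\le w$. We treat $t>0$, the other half being analogous.

The upper half of $\mathcal C$ lies under the graph of a non-negative concave function, homogeneous of degree one and possibly identically infinite. Its restriction $f(\phi)$ to the unit arc is concave, because $\sin\lambda x\ge\lambda\sin x$ for $0\le\lambda\le1$ and $0\le x\le\pi$. The slice of $G$ at height $t$ is $\{f\ge\sinh t\}$. Put
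$$\xi=\min\Big(1,\frac{\sinh t}{\max f}\Big),\qquad \ell=2\pi-w,\qquad\tau=\frac w\ell\le\frac13 ,$$
with $\xi=1$ if $f\equiv0$ and $\xi=0$ if $f\equiv\infty$.

The slices $I_t$ of $\Omega$ increase with $t$ and contain $I_0=(w,2\pi)$. They are arcs while $\xi<1$, and full circles once $\sinh t>\max f$. By concavity, $q:=|I_t|/\ell\le1+\tau\xi$.

Let $m(t)$ and $\bar\Phi(t)$ be the means of $\Phi(t,\cdot)$ over $I_0$ and $I_t$. Subtract a constant so that $m(0)=0$; this normalisation is common to both halves. Define
$$\Delta=\bar\Phi-m,\qquad V=\int_{I_t}(\Phi-\bar\Phi)^2d\phi,\qquad S=\operatorname{sech}^2t .$$
Since $V=\min_c\int_{I_t}(\Phi-c)^2$ and the slices increase, $V'\ge2\int_{I_t}(\Phi-\bar\Phi)\Phi_t$ as distributions. The Cauchy–Schwarz inequality on $I_0$ and $I_t\setminus I_0$ gives $\ell\Delta^2\le(q-1)V/q$.

Put $p=(1+\xi^2)/2$, $y=p\tanh t$ and $b=S/\tanh t$, so that $b'+b^2=-2S$ and $yb=pS$. Apply $\Phi_t^2\ge2Y\Phi_t-Y^2$ with
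$$Y=-y(\Phi-\bar\Phi)+b\,m\,1_{I_0},$$
and integrate by parts in $t$. The boundary terms $yV$ and $bm^2$ vanish at both ends, so
$$\int_0^\infty\!\!\int_{I_t}\Big(\Phi_t^2+\Phi_\phi^2-\tfrac34S\Phi^2\Big)\ge\int_0^\infty\!\Big\{\int_{I_t}\Phi_\phi^2+\big(y'-y^2-\tfrac34S\big)V+\ell S\big[2m^2-2pm\Delta-\tfrac34q(m+\Delta)^2\big]\Big\}.$$
We show that the expression in braces is non-negative. Minimising over $m$ bounds its last term below by $-\Lambda SV$, where
$$\Lambda=\frac{q-1}{q}\cdot\frac{4p^2+6q(1+p)}{8-3q}$$
is increasing in $q\in[1,4/3]$.

On a full circle, $\int\Phi_\phi^2\ge V$, $p=1$ and $y'-y^2=2S-1$. The first two terms give at least $\frac54SV$. This suffices, since $\Lambda\le\frac54$.

On an arc, $\int\Phi_\phi^2\ge\pi^2|I_t|^{-2}V$, and
$$\frac{\pi^2}{|I_t|^2}\ge\frac14+\frac{\tau(1-\xi)}{2(1+\tau\xi)},\qquad y'-y^2=S(p+p^2)+\xi^2-p^2\ge\tfrac34S-\tfrac14+\tfrac32\xi^2S .$$
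Since $S\le1$, it suffices to check, with $q=1+\tau\xi$, that
$$\xi\,\frac{4p^2+6q(1+p)}{8-3q}\le\frac{1-\xi}2+\frac32\xi^2\Big(\frac1\tau+\xi\Big).$$
The left side increases with $\tau$ and the right side decreases. At $\tau=1/3$ the inequality becomes
$$5-26\xi+40\xi^2-4\xi^3-5\xi^4-2\xi^5\ge0 .$$
On $[0,\frac23]$ this polynomial is at least $5-26\xi+34\xi^2>0$. On $[\frac23,1]$ it is at least $5-26\xi+29\xi^2>0$. This completes Case 1.

**Case 2: $w\ge\pi/2$.** By (F3), $|\Omega|\le7\pi/2$. Let $E\subset\Omega$ have $|E|\le|\Omega|/2$. Suppose that its relative boundary consists of finitely many disjoint smooth arcs and loops, of lengths $P_i$ and total length $P<\pi$. We claim the relative isoperimetric inequality
$$|E|\le a(P):=\pi-\sqrt{\pi^2-P^2}.\tag{A.1}$$

The function $a$ is superadditive. By the spherical isoperimetric inequality, a subset of a hemisphere with perimeter $P\le2\pi$ has area at most $2a(P/2)$. Thus a loop bounds a region $D_i$ with $|D_i|\le a(P_i)$.

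An arc can be closed by the chord between its endpoints, which lies in $G$. The resulting Jordan curve lies in the hemisphere centred at the chord's midpoint, and bounds a region $D_i$ there. Let $D_i'$ be its reflection in the great circle of the chord. The function $1_{D_i}+1_{D_i'}$ has no jump across the chord, so the perimeters of $D_i\cup D_i'$ and $D_i\cap D_i'$ sum to at most $2P_i$. Again $|D_i|\le a(P_i)$.

Finally, $1_E+\sum_i1_{D_i}$ is constant modulo two on $\Omega$. The $D_i$ therefore cover either $E$ or $\Omega\setminus E$, and (A.1) follows.

Subtract a median from $\Phi$, so that each of $\{\Phi>0\}$ and $\{\Phi<0\}$ has area at most $7\pi/4$. Give the interval $(0,x_1)$, where $x_1=\frac\pi2+\frac34$, the density $\pi J(x)$ with $J(x)=\sin\min(x,\frac\pi2)$. Its total mass is $7\pi/4$. By (A.1), a set $E$ whose area equals the mass of $(0,x)$ has relative perimeter at least $\pi J(x)$. Decreasing rearrangement of the positive and negative parts of $\Phi$, with the coarea formula, reduces the assertion to
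$$\int_0^{x_1}F'^2J\ge\frac34\int_0^{x_1}F^2J\qquad\text{when }F(x_1)=0 .$$
This follows by expanding $\int(F'+yF)^2J\ge0$, provided there is a Lipschitz function $y$ with $(yJ)'/J\ge y^2+\frac34$.

On $[0,\frac\pi2]$, take $y=\frac34T+\frac3{10}T^3+\frac3{40}T^5$, where $T=\tan(x/2)$. Then
$$y'+y\cot x-\tfrac34=T^2\Big(\tfrac35+\tfrac{21}{40}T^2+\tfrac3{20}T^4\Big)\ge T^2\Big(\tfrac34+\tfrac38T^2\Big)^2\ge y^2 .$$
Continue from $y(\pi/2)=9/8$ by solving $y'=y^2+\frac34$. The solution exists for a further length
$$\frac2{\sqrt3}\arctan\frac{4\sqrt3}9=0.757\ldots>\frac34 ,$$
which completes the proof. ∎
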